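# Lower Bounds at Logarithmic Rank for Safeguarded Shared-Step Gradient Algorithms on the Nonnegative Matrix Factorization Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many solvers for the rank-$r$ subproblem of nonnegative matrix factorization apply one step size to all rows of the unknown factor. We study algorithms built from such projected gradient steps and affine combinations. We assume that the steps are bounded and that the iterates stay in a level set, as they do under a nonmonotone line search. Without constraints, $r$ steps solve the subproblem. We prove that, near a nondegenerate solution and with the active set already identified, the worst-case number is exactly $r2^{r-1}$. We then construct, for every bound $\kappa$ on the condition number, warm-started instances on which the Chebyshev rate cannot essentially be improved within $2^r/(4r)^7$ steps. Thus, at a fixed relative accuracy below $1/4$, rank $(\frac12+o(1))\log_2\kappa$ is necessary and sufficient for the local complexity of this class to be of order $\sqrt\kappa$. The lower bounds hold even if the scalars are chosen with knowledge of the solution, and they cover every relaxation factor and nonmonotonicity rule in the algorithm of Li and Shi.

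**Keywords:** active set; nonnegative least squares; projected Barzilai–Borwein method; nonmonotone line search; lower complexity bound

## 1. Introduction

Nonnegative matrix factorization (NMF) [1] approximates a matrix $V\in\mathbb R_+^{m\times n}$ by a product $WH$ with $W\in\mathbb R_+^{m\times r}$ and $H\in\mathbb R_+^{r\times n}$. The rank $r$ is usually much smaller than $m$ and $n$. Alternating algorithms fix one factor, say $H$, and solve

$$\min_{W\ge0} f(W)=\tfrac12\|V-WH\|_F^2,\qquad \nabla f(W)=WQ-VH^T,\quad Q=HH^T. \tag{1}$$

We assume that $H$ has full row rank and scale the data so that $I\preceq Q\preceq\kappa I$, where $\kappa>1$.

Several standard solvers treat $W$ as one long vector, so that all rows share each step size. Examples are the projected gradient method [2], projected Barzilai–Borwein (BB) methods [3,4], and NeNMF [5]. Li and Shi [6] attribute the slow convergence of projected BB methods to the nonnegativity constraints. Their algorithm NMPBB adds an active set estimate, an adaptive nonmonotone line search and a relaxation factor. They give no rate, and we ask how much can be gained by tuning these devices.

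The low rank suggests that the gain could be large. The Hessian of (1) has at most $r$ distinct eigenvalues, so without constraints a Krylov method with shared scalars [7] terminates in $r$ steps, whatever $\kappa$ is. The classical $\sqrt\kappa$ lower bounds [8,9] use more than $N$ distinct eigenvalues to resist $N$ steps. Applied directly to (1), they give nothing once $N\ge r$.

Later work does not settle the question. The lower bounds in [10,11] concern predetermined step sizes on general smooth convex functions, in a dimension that may grow with $N$. The analyses of nonnegative least squares in [12,13] give upper bounds for one right-hand side. Direct NMF solvers group rows by active set [14], because different active sets select different principal submatrices of $Q$. We know of no earlier lower bound that exploits these submatrices.

We show that they replace $r$ by an exponential function of $r$. Let $T_N$ be the Chebyshev polynomial of degree $N$, and put

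$$\zeta=\frac{\kappa+1}{\kappa-1},\qquad \nu(\kappa,\varepsilon)=\frac{\operatorname{arccosh}(\varepsilon^{-1/2})}{\operatorname{arccosh}\zeta}.$$

Here $\nu$ is the usual Chebyshev step count, asymptotic to $\frac14\sqrt\kappa\ln(1/\varepsilon)$ as $\kappa\to\infty$ and $\varepsilon\to0$. Consider shared-step algorithms with bounded steps that stay in a level set, started on the optimal face near a nondegenerate solution. For $\varepsilon<1/4$, the worst-case number $\mathcal N$ of steps needed to reduce the objective gap by the factor $\varepsilon$ satisfies

$$\min\Big\{\frac{2^r}{(4r)^7},\ \frac{r}{r+1}\big(\nu(\kappa,4\varepsilon)-1\big)\Big\}\le\mathcal N\le\min\big\{r2^{r-1},\ \lceil\nu(\kappa,\varepsilon)\rceil\big\}, \tag{2}$$

and $\mathcal N=r2^{r-1}$ when $\kappa$ is large enough. The rank needed for a Chebyshev lower bound over $N$ steps therefore falls from $N+1$ to $\log_2N+O(\log\log N)$, and the leading term is optimal. The main construction is a small Gram matrix whose principal submatrices have eigenvalues distributed like floating-point numbers.

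These bounds measure the cost of sharing scalars between rows. They do not apply to row-wise step sizes or to factorizations of individual principal submatrices.

Section 2 defines the algorithms and reduces the question to polynomial approximation. Section 3 proves (2). Section 4 gives simpler examples for moderate ranks, and Section 5 concludes.

## 2. A Class of Shared-Step Algorithms

Let $W^*$ solve (1), and write $\Delta(W)=f(W)-f(W^*)$. The operator $P$ replaces negative entries by zero. The mask $\mathcal M$ sets to zero the entries at which $W^*$ vanishes. A matrix $W\ge0$ lies on the *optimal face* if $\mathcal M(W)=W$. The instance is *nondegenerate* if $\nabla f(W^*)_{ij}>0$ whenever $W^*_{ij}=0$.

---

**Algorithm 1** A shared-step run of length $N$.

1. Set $X_0=W_0\ge0$.
2. For $k=1,\dots,N$, choose $\alpha_k>0$ and points $U_k,U_k'$ in the affine hull of $X_0,\dots,X_{k-1}$. Compute $X_k=P[U_k-\alpha_k\nabla f(U_k')]$.
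3. Return any $\widehat W\ge0$ in the affine hull of $X_0,\dots,X_N$.

---

**Definition 1.** *Let $B\ge1$. A run is $B$-safeguarded if, for all $k$,*

$$\alpha_k\le B,\qquad \Delta(U_k)\le B\Delta(W_0),\qquad \Delta(U_k')\le B\Delta(W_0).$$

**Remark 1.** All choices may depend on $V$, $H$ and $W^*$, and the affine coefficients are otherwise unrestricted. This allows momentum, backtracking and over-relaxation. The nonmonotone line searches in [15–17] accept only points with $f\le f(W_0)$.

**Definition 2.** *An instance is $(N,c)$-hard if it is nondegenerate and has the following property. For every $B\ge1$ there are points $W_0\ne W^*$ on the optimal face, arbitrarily close to $W^*$, from which every $B$-safeguarded run of length $N$ satisfies $\Delta(\widehat W)\ge c\,\Delta(W_0)$.*

For a symmetric matrix $K$, let $K_F$ be its principal submatrix on a nonempty index set $F$. Let $\Sigma(K)$ be the union of the spectra of all $K_F$. For a finite set $S\subset(0,\infty)$, define

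$$E_N(S)=\min\Big\{\max_{\sigma\in S}|p(\sigma)|:\ \deg p\le N,\ p(0)=1\Big\}.$$

We first recall some facts about polynomials.

**Lemma 1** ([18,19])**.** *Let $g$ be a real polynomial of degree at most $q$, where $q\ge1$. Put $x_j=\sin^2(j\pi/(2q))$, $A=\max_{0\le j\le q}|g(x_j)|$ and $\|g\|=\max_{[0,1]}|g|$. Then*

(i) *$|g(x)|\le A\,T_q(1-2x)$ for $x\le0$;*

(ii) *$\|g\|\le\big(1+\frac2\pi\ln(q+1)\big)A$;*

(iii) *$\big|\frac{d}{d\theta}g(\sin^2\frac\theta2)\big|\le q\|g\|$ (Bernstein) and $\|g'\|\le2q^2\|g\|$ (Markov).*

The upper bound follows from the standard Krylov argument.

**Theorem 1.** *Let the instance be nondegenerate, and let $W_0$ lie on the optimal face, sufficiently close to $W^*$. For every $N$, some $1$-safeguarded run of length $N$ satisfies $\Delta(\widehat W)\le T_N(\zeta)^{-2}\Delta(W_0)$. If $N\ge r2^{r-1}$, some such run returns $W^*$.*

**Proof.** On matrices with $\mathcal M(E)=E$, define $\mathcal Q(E)=\mathcal M(EQ)$. This operator is a direct sum of principal submatrices of $Q$, so its spectrum lies in $\Sigma(Q)\subset[1,\kappa]$. Also, $\Delta(W^*+E)=\frac12\langle E,\mathcal Q(E)\rangle$.

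Take $U_k=U_k'=X_{k-1}$ and $\alpha_k=1/\kappa$. By nondegeneracy, the projection acts as $\mathcal M$ when $X_{k-1}$ is near $W^*$. Inductively,

$$X_k-W^*=(I-\mathcal Q/\kappa)^k(W_0-W^*),$$

and neither the distance to $W^*$ nor $\Delta$ increases. The affine hull contains $W^*+p(\mathcal Q)(W_0-W^*)$ for every $p$ with $\deg p\le N$ and $p(0)=1$. This point is feasible if $|p|\le1$ on $\Sigma(Q)$.

The scaled Chebyshev polynomial gives the first claim. For the second, let $p$ vanish on $\Sigma(Q)$, which has at most $\sum_F|F|=r2^{r-1}$ elements. □

For the lower bounds we use the following form of Greenbaum's observation [20] that the discrete minimax bound is attained.

**Lemma 2.** *If $E_N(S)>0$, there are $m\le N+1$ points $\sigma_j\in S$ and weights $w_j>0$ with sum one such that*

$$\sum_{j=1}^m w_jp(\sigma_j)^2\ge E_N(S)^2\quad\text{whenever }\deg p\le N\text{ and }p(0)=1.$$

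**Proof.** Minimize $\sum_{\sigma\in S}|c_\sigma|$ subject to $\sum_\sigma c_\sigma p(\sigma)=p(0)$ for all $p$ of degree at most $N$. By linear programming duality, the value is $1/E_N(S)$. A basic optimal solution has at most $N+1$ nonzero entries $c_j$. With $w_j=E_N(S)|c_j|$, we get

$$\sum_jw_jp(\sigma_j)^2\ge\Big(\sum_jw_j|p(\sigma_j)|\Big)^2\ge E_N(S)^2.\qquad\square$$

The next lemma realizes eigenvalues of different principal submatrices in one subproblem with nonnegative data.

**Lemma 3.** *Let $G$ be an entrywise positive matrix with $r$ rows and $\|G\|_2\le1$. Put*

$$H=[\,I_r,\ \sqrt{\kappa-1}\,G\,],\qquad Q=I+(\kappa-1)GG^T. \tag{3}$$

*Let $S\subseteq\Sigma(Q)$ satisfy $E_N(S)>0$. Then some $V\ge0$ with at most $N+1$ rows makes (1) an $(N,E_N(S)^2)$-hard instance. The rows of $W^*$ have unit norm, and for given $B$ one may take $\Delta(W_0)=\delta^2/2$ with any $0<\delta\le1/(4B^2\kappa^2)$.*

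**Proof.** Take $\sigma_j,w_j$ from Lemma 2. For each $j$, choose a set $F_j$ and a unit eigenvector $z_j$ of $Q_{F_j}$ with eigenvalue $\sigma_j$. Deleting indices at which $z_j$ vanishes preserves the eigenvalue equation, so we may assume that $F_j$ is its support. Extend $z_j$ by zeros to a row vector in $\mathbb R^r$.

For $\xi\in\mathbb R^m$, let $X(\xi)$ have rows $|z_j|+\xi_jz_j$, where the absolute value is entrywise. Let $\mathcal M$ be the mask of $X(0)$, and set

$$V=[\,\mathcal M(X(0)Q),\ 0\,]\ge0.$$

Then $VH^T=\mathcal M(X(0)Q)$, and

$$\nabla f(X(\xi))_{ji}=\begin{cases}\sigma_j\xi_j(z_j)_i,&i\in F_j,\\ (X(\xi)Q)_{ji},&i\notin F_j.\end{cases} \tag{4}$$

Since $Q$ is entrywise positive, the second expression is positive when $|\xi_j|<1$. Hence $W^*=X(0)$, the instance is nondegenerate, and

$$\Delta(X(\xi))=\tfrac12\sum_j\sigma_j\xi_j^2\quad\text{for all }\xi\in\mathbb R^m. \tag{5}$$

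Start at $W_0=X(\xi^0)$ with $\xi_j^0=\delta\sqrt{w_j/\sigma_j}$. Then $\Delta(W_0)=\delta^2/2$. By (5), the inequality $\Delta(X(\xi))\le B\Delta(W_0)$ implies

$$|\xi_j|\le\sigma_j|\xi_j|\le\sqrt{\kappa B}\,\delta\le\frac1{4B\kappa}. \tag{6}$$

If $\xi$ and $\xi'$ satisfy (6) and $0<\alpha\le B$, then $|\xi_j-\alpha\sigma_j\xi_j'|\le1/2$. Thus (4) gives

$$P[X(\xi)-\alpha\nabla f(X(\xi'))]=X\big((\xi_j-\alpha\sigma_j\xi_j')_j\big).$$

By induction, every point in the affine hull of $X_0,\dots,X_k$ in a $B$-safeguarded run equals $X\big((p(\sigma_j)\xi_j^0)_j\big)$ for some $p$ with $\deg p\le k$ and $p(0)=1$. Therefore

$$\Delta(\widehat W)/\Delta(W_0)=\sum_jw_jp(\sigma_j)^2\ge E_N(S)^2.\qquad\square$$

We now check that NMPBB belongs to this class on the instances just constructed.

**Lemma 4.** *Run NMPBB [6] from a starting point of Lemma 3 with $B=1$. Allow any relaxation factor $s$, any nonmonotonicity weights $\eta_t\in[0,1)$, and any step bounds $0<\alpha_{\min}\le1\le\alpha_{\max}$. Then $t$ iterations form a $1$-safeguarded run of length $2t$.*

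**Proof.** In the notation of [6], one iteration computes

$$Z_t=P[W_t-\nabla f(W_t)/\|Q\|_2],\qquad W_{t+1}=Z_t+s\lambda_tD_t.$$

The reference values are $S_0=f(W_0)$ and $S_{t+1}=\eta_tS_t+(1-\eta_t)f(W_{t+1})$.

Suppose that $W_t$ has the form $X(\xi)$ and that $f(W_t),S_t\le f(W_0)$. The first step multiplies $\xi_j$ by $1-\sigma_j/\|Q\|_2\in[0,1]$, so $Z_t$ has the same form and satisfies (6). Every BB quotient lies in $[1/\kappa,1]$ and $\alpha_0=1$, so the truncated BB step $\alpha_t$ also lies in this interval.

The active set test in [6] is $(Z_t)_{ji}\le\nabla f(Z_t)_{ji}/\alpha_t$. It fails for $i\in F_j$, because its left side is at least $\frac34|(z_j)_i|$ and its right side is at most $\frac14|(z_j)_i|$. For $i\notin F_j$, every branch of the direction formula in [6] gives zero. Hence

$$Z_t+D_t=P[Z_t-\alpha_t\nabla f(Z_t)],$$

and $W_{t+1}$ is an affine combination of this point and $Z_t$.

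Finally, the line search bounds $S_{t+1}-S_t$ above by a positive multiple of $\langle\nabla f(Z_t),D_t\rangle+\mu\|D_t\|_F^2/\alpha_t$, where $\mu\in[0,1]$. This quantity equals $(\mu-1)\|D_t\|_F^2/\alpha_t\le0$. Thus $S_{t+1}\le S_t$, which gives $f(W_{t+1})\le S_t\le f(W_0)$ and completes the induction. □

**Remark 2.** Algorithms with bounded coefficients and no line search, such as NeNMF, are also covered. Suppose that $\alpha_k\le C$ and that each affine coefficient vector has $\ell_1$ norm at most $C$. In the induction of Lemma 3, the polynomials of $U_k$, $U_k'$ and $X_k$ are then bounded by $(C+C^2\kappa)^k$ on $[1,\kappa]$. The safeguard therefore holds automatically with $B=(C+C^2\kappa)^{2N}$. In this case $\delta$ is exponentially small in $N$, whereas $\delta=1/(4\kappa^2)$ suffices for NMPBB.

## 3. Complexity Analysis

It remains to construct positive matrices $G$ for which $E_N(\Sigma(Q))$ is large. We begin with the number of eigenvalues.

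**Lemma 5.** *For $r\ge2$, there is a positive $r\times(r-1)$ matrix $G$ with $\|G\|_2=1$ such that $\Sigma(GG^T)$ has exactly $r2^{r-1}$ elements, one of which is zero.*

**Proof.** Let $\chi_F$ be the characteristic polynomial of $(GG^T)_F$. The discriminants of the $\chi_F$ and their pairwise resultants are polynomials in the entries of $G$. It suffices to show that none vanishes identically. Their product is then nonzero at some positive $G$, which we rescale.

Every singular positive semidefinite $K$ of order $r$ equals $GG^T$ for a real $r\times(r-1)$ matrix $G$. For the discriminants, take $K=\operatorname{diag}(0,1,\dots,r-1)$.

For distinct $F,F'\subseteq\{1,\dots,r\}$, we may assume that some $i$ lies in $F\setminus F'$. Set

$$K_{jj}=j,\quad K_{ij}=K_{ji}=\tau\quad(j\ne i),\qquad K_{ii}=\tau^2\sum_{j\ne i}1/j,$$

with all other entries zero. This matrix is singular and positive semidefinite, and $K_{F'}$ has the eigenvalues $j\in F'$. If $j\in F'\cap F$ and $\tau\neq0$, then

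$$\chi_F(j)=-\tau^2\prod_{l\in F\setminus\{i,j\}}(j-l)\ne0.$$

If $j\in F'\setminus F$, then $\chi_F(j)\to j\prod_{l\in F\setminus\{i\}}(j-l)\ne0$ as $\tau\to0$. So the resultant is nonzero for small $\tau\ne0$. □

**Theorem 2.** *Let $r\ge2$ and $0<c<1$. For all sufficiently large $\kappa$, there is an $(r2^{r-1}-1,\,c)$-hard instance of rank $r$ with $I\preceq Q\preceq\kappa I$.*

**Proof.** Put $N=r2^{r-1}-1$ and use the matrix of Lemma 5 in (3). Then $\Sigma(Q)$ consists of the numbers $\sigma_j=1+(\kappa-1)y_j$, where $0=y_0<\dots<y_N$ do not depend on $\kappa$. Let $\ell_j$ be the Lagrange basis for these nodes. As $\kappa\to\infty$,

$$|\ell_0(0)|=\prod_{k\ge1}\frac{\sigma_k}{\sigma_k-1}\to1,\qquad |\ell_j(0)|=\frac1{\sigma_j-1}\prod_{k\ne0,j}\frac{\sigma_k}{|\sigma_k-\sigma_j|}\to0\quad(j\ge1).$$

Since $p(0)=\sum_j\ell_j(0)p(\sigma_j)$, we have $E_N(\Sigma(Q))\ge1/\sum_j|\ell_j(0)|\to1$. Lemma 3 completes the proof. □

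Theorem 2 gives no control over $\kappa$. To treat every $\kappa$, we must also place the eigenvalues. In the next construction, $b$ rows encode a binary mantissa and $2d$ rows encode a binary exponent.

**Lemma 6.** *Let $b,d\ge1$ be integers, let $0<\omega\le1/2$, and put $\rho=32(d+1)^22^{-b}/\omega$. There is a matrix $G\ge0$ with $b+2d$ rows and $\|G\|_2\le1$ such that every $x\in[4^{-2^d},1-\omega]$ satisfies*

$$|x'-x|<\rho x\quad\text{for some }x'\in\Sigma(GG^T).$$

**Proof.** Let $e_0,\dots,e_d$ be the unit row vectors of $\mathbb R^{d+1}$. Put

$$c=\omega/8,\qquad\beta=c/(d+1)^2,\qquad h=(1-\omega)2^{-b},$$

so that $4h/\beta<\rho$. The rows of $G$ are the *digit rows*

$$\sqrt{(1-\omega)2^{-i}}\;e_0,\qquad 1\le i\le b,$$

and the *scale rows*

$$\sqrt c\,(e_{l-1}+ae_l),\qquad 1\le l\le d,\quad a\in\{1,\,2^{-2^{l-1}}\}.$$

For $v\in\mathbb R^{d+1}$,

$$\|Gv\|^2\le(1-\omega)v_0^2+4c\sum_{l=1}^d(v_{l-1}^2+v_l^2)\le(1-\omega+8c)\|v\|^2=\|v\|^2.$$

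The Gram matrix of a nonempty set of digit rows has rank one. Its nonzero eigenvalue can be any element of $\Gamma=\{h,2h,\dots,(2^b-1)h\}$. Every $x\in[\beta,1-\omega]$ lies within $h<\rho x$ of $\Gamma$.

Now let $4^{-2^d}\le x<\beta$. Choose $k\in\{0,\dots,2^d-1\}$ with

$$\beta4^{-k-1}\le x\le\beta4^{-k}.$$

Using the binary digits of $k$, select one scale row for each $l$, with parameters $a_l$ such that $a_1\cdots a_d=2^{-k}$. For $\tau\ge0$, define

$$\phi(\tau)=\min_{\|v\|=1}\Big\{\tau v_0^2+c\sum_{l=1}^d(v_{l-1}+a_lv_l)^2\Big\}.$$

If $\tau\in\Gamma$, then $\phi(\tau)$ is the least eigenvalue of $\widetilde G^T\widetilde G$, where $\widetilde G$ consists of the selected scale rows and suitable digit rows. When it is positive, it is also an eigenvalue of $\widetilde G\widetilde G^T$, and so belongs to $\Sigma(GG^T)$.

The vector with $v_d=1$ and $v_{l-1}=-a_lv_l$ has $|v_0|=2^{-k}$ and norm at least one. Therefore

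$$\phi(\tau)\le4^{-k}\tau. \tag{7}$$

For arbitrary $v$, put $y_0=v_0$ and $y_l=v_{l-1}+a_lv_l$. Since $a_l\le1$, induction gives

$$|v_l|\le\frac{|y_0|+\dots+|y_l|}{a_1\cdots a_l}\le2^k\sqrt{d+1}\,\|y\|.$$

Hence $\|v\|^2\le4^k(d+1)^2\|y\|^2$, and $\phi(c)\ge\beta4^{-k}\ge x$.

The function $\phi$ is continuous, nondecreasing and concave, with $\phi(0)=0$. So $\phi(\tau)=x$ for some $\tau\in(0,c]$, and (7) gives $\tau\ge\beta/4$. Since $c\le\max\Gamma$, there is $\tau'\in\Gamma$ with $\tau\le\tau'\le\tau+h$. By concavity,

$$x\le\phi(\tau')\le\frac{\tau'}{\tau}x\le\Big(1+\frac{4h}\beta\Big)x<(1+\rho)x.$$

Take $x'=\phi(\tau')$. □

We can now prove the main lower bound.

**Theorem 3.** *Let $r,N$ be positive integers with $N\le2^r/(4r)^7$, and put $q=N+\lceil N/r\rceil$. For every $\kappa>1$, there is an $\big(N,\frac14T_q(\zeta)^{-2}\big)$-hard instance of rank $r$ with at most $N+1$ rows and $I\preceq Q\preceq\kappa I$.*

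**Proof.** The hypothesis forces $r\ge55$. Apply Lemma 6 with

$$d=\lceil\log_2r\rceil,\qquad b=r-2d,\qquad\omega=1/(4r^2).$$

Then $r\le2^d<2r$ and $(d+1)^2\le r$, so $\rho\le2^9r^52^{-r}\le1$. Also $q\le2N$ and $q+1\le2^r$. Put

$$\theta_j=j\pi/q,\qquad x_j=\sin^2(\theta_j/2),\qquad\vartheta=2^{10}\pi r^62^{-r}.$$

We first find points $x_j'=\sin^2(\theta_j'/2)\in\Sigma(GG^T)$, with $\theta_j'\in[0,\pi]$, such that

$$|\theta_j'-\theta_j|<\vartheta\qquad(0\le j\le N). \tag{8}$$

For $j=0$, Lemma 6 gives a point $x_0'<2\cdot4^{-r}$, and then $\theta_0'\le\pi\sqrt{x_0'}<\vartheta$.

For $1\le j\le N$, the inequality $\sin t\ge2t/\pi$ on $[0,\pi/2]$ gives

$$\sqrt{x_j}\ge\frac1q\ge2^{-r},\qquad\sqrt{1-x_j}\ge\frac{q-N}q\ge\frac1{2r}.$$

So Lemma 6 provides $x_j'$ with $|x_j'-x_j|<\rho x_j$. The angle $(\theta_j'+\theta_j)/2$ lies in $[\theta_j/2,\theta_j/2+\pi/2]$, and concavity of the sine yields

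$$|x_j'-x_j|=\Big|\sin\frac{\theta_j'-\theta_j}2\Big|\sin\frac{\theta_j'+\theta_j}2\ge\frac{|\theta_j'-\theta_j|}{\pi}\min\{\sqrt{x_j},\sqrt{1-x_j}\}.$$

Thus $|\theta_j'-\theta_j|<2\pi r\rho\le\vartheta$, which proves (8).

These finitely many strict inequalities persist under small perturbations of $G$. By adding a small constant to each entry and rescaling, we may assume that $G$ is positive and still has norm at most one. Define $Q$ by (3).

Let $p$ have degree at most $N$, with $p(0)=1$. Set

$$g(x)=p(1+(\kappa-1)x)\prod_{k=N+1}^q\Big(1-\frac{x}{x_k}\Big),\qquad A=\max_{0\le j\le q}|g(x_j)|.$$

The product accounts for the nodes near $1$ that we did not approximate. We have $\deg g\le q$ and $g(-1/(\kappa-1))\ge1$. Lemma 1(i) therefore gives $A\ge1/T_q(\zeta)$.

Since $g(x_k)=0$ for $k>N$, the maximum $A$ is attained at some $j\le N$. Lemma 1(ii) gives $\|g\|\le rA$. By Lemma 1(iii) and (8),

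$$|g(x_j')|\ge(1-qr\vartheta)A\ge(1-\pi/8)A\ge A/2.$$

For $k>N\ge q/2$ we have $x_k\ge1/2$, so the product in $g$ has modulus at most one on $[0,1]$. Consequently,

$$|p(1+(\kappa-1)x_j')|\ge\frac1{2T_q(\zeta)}.$$

The argument of $p$ belongs to $\Sigma(Q)$. Hence $E_N(\Sigma(Q))\ge1/(2T_q(\zeta))$, and Lemma 3 applies. □

To combine the bounds, fix $B\ge1$. Let $\mathcal N(r,\kappa,\varepsilon)$ be the least $N$ with the following property. For every nondegenerate instance of rank $r$ with $I\preceq Q\preceq\kappa I$, and every $W_0$ on its optimal face sufficiently close to $W^*$, some $B$-safeguarded run of length $N$ achieves $\Delta(\widehat W)\le\varepsilon\Delta(W_0)$. The dimensions $m$ and $n$ are unrestricted.

**Theorem 4.** *For $r\ge2$, $\kappa>1$ and $0<\varepsilon<1/4$, the number $\mathcal N(r,\kappa,\varepsilon)$ satisfies (2). For fixed $r\geq2$ and $0<\varepsilon<1$, it equals $r2^{r-1}$ for all sufficiently large $\kappa$.*

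**Proof.** Theorem 1 gives the upper bound, and Theorem 2 with $c>\varepsilon$ gives the equality. Put $N=\mathcal N\ge1$, and suppose that $N\le2^r/(4r)^7$. Theorem 3 implies $T_q(\zeta)^2\ge1/(4\varepsilon)$. Hence

$$\nu(\kappa,4\varepsilon)\le q\le(1+1/r)N+1,$$

which gives the lower bound. □

For fixed $\varepsilon<1/4$, it follows that $\mathcal N=\Theta(\sqrt\kappa)$ at rank $\frac12\log_2\kappa+O(\log\log\kappa)$. In contrast, $\mathcal N=o(\sqrt\kappa)$ if $r\le a\log_2\kappa$ with fixed $a<1/2$. By Lemma 4, the lower bounds apply to NMPBB, with each iteration counted as two steps.

## 4. Explicit Examples

Theorem 3 requires $r\ge55$. The following examples use rank about $2\log_2N$ but have small constants. They rely on a standard estimate for polynomials on grids [21], used in a similar way for Boolean functions in [22].

Suppose that $0<a<b$, that $S\subset[a,b]$, and that every point of $[a,b]$ is within $(b-a)/(4N^2)$ of $S$. Markov's inequality gives $\max_S|p|\ge\frac12\max_{[a,b]}|p|$ whenever $\deg p\le N$. By Lemma 1(i),

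$$E_N(S)\ge\frac12\,T_N\Big(\frac{b+a}{b-a}\Big)^{-1}. \tag{9}$$

### 4.1. A Hessian with Two Eigenvalues

**Theorem 5.** *If $N\ge1$ and $N^2<2^{r-2}$, then for every $\kappa>1$ there is an $\big(N,\frac14T_N(\zeta)^{-2}\big)$-hard instance of rank $r$ in which $Q$ has only the eigenvalues $1$ and $\kappa$.*

**Proof.** Let $G$ be the positive unit column vector with $G_i^2=2^{i-1}/(2^r-1)$. The largest eigenvalues of the matrices $Q_F$ in (3) form the set

$$S=\Big\{1+\frac{(\kappa-1)j}{2^r-1}:\ 1\le j\le2^r-1\Big\}.$$

Since $4N^2\le2^r-1$, we can apply (9) and Lemma 3. □

Without constraints, two steps solve this problem. With constraints, at the rank $r=25$ used for the image data in [6], the theorem applies to every $N\le2896$.

### 4.2. Shared Linear Solves and Coordinate Sweeps

A similar bound survives when the rows of $H$ have equal norms and exact solves with $Q$ are allowed. Let $\mathcal A(Q)$ be the matrix algebra generated by $I$ and the diagonal, strictly upper and strictly lower parts of $Q$. It contains every function of $Q$ and the inverse of each of its invertible elements.

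A *face computation of cost $N$* starts from $W_0$ and $VH^T$. It may form linear combinations and apply $\mathcal M$ freely. It may also perform at most $N$ right multiplications by elements of $\mathcal A(Q)$. Its output must lie on the optimal face.

**Theorem 6.** *Let $N\ge0$, $(N+1)^2<2^{r-2}$ and $\kappa>1$. There are a nondegenerate instance of rank $r$, with $I\preceq Q\preceq\kappa I$ and constant diagonal of $Q$, and a point $W_0\ne W^*$ on its optimal face, such that every face computation of cost $N$ satisfies*

$$\Delta(\widehat W)\ge\tfrac14T_{2N+2}(\zeta)^{-2}\Delta(W_0).$$

**Proof.** Index the coordinates by $0,\dots,r-1$. Let $e$ be the unit row vector of index $0$. Let $u\ge0$ be the unit row vector with $u_0=0$ and $u_i^2=2^{i-1}/(2^{r-1}-1)$ for $i\ge1$. Let $\sqrt2\,G$ consist of the row $(u_1,\dots,u_{r-1})$ followed by $I_{r-1}$. Formula (3) gives

$$Q=a\big(I+\zeta^{-1}(e^Tu+u^Te)\big),\qquad a=(\kappa+1)/2.$$

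Its eigenvalues are $1$, $a$ and $\kappa$. The algebra $\mathcal A(Q)$ is spanned by $I$, $e^Te$, $e^Tu$, $u^Te$ and $u^Tu$.

For $J\subseteq\{1,\dots,r-1\}$, let $u_J$ agree with $u$ on $J$ and vanish elsewhere. Put

$$t_J=\|u_J\|^2,\qquad\sigma_J=a(1-t_J/\zeta^2),\qquad y_J=e-u_J/\zeta.$$

On $\{0\}\cup J$, the vector $y_JQ$ equals $\sigma_Je$. For any row $v$ supported on this set, the decomposition $v=v_0y_J+(v-v_0y_J)$ is therefore $Q$-orthogonal, and

$$vQv^T\ge\sigma_Jv_0^2. \tag{10}$$

The numbers $\sigma_J$ form an equispaced grid $S$ of $2^{r-1}$ points in $[a(1-\zeta^{-2}),a]\subset[1,\infty)$, including both endpoints. By (9),

$$E_{N+1}(S)\ge\frac1{2T_{N+1}(2\zeta^2-1)}=\frac1{2T_{2N+2}(\zeta)}.$$

Choose sets $J$ and weights $w_J$ by Lemma 2 for degree $N+1$. Fix $0<\delta<1$ and put $\gamma_J=\delta\sqrt{w_J/\sigma_J}<1$. For each chosen $J$, give $W^*$ the two rows $e+u_J\pm\gamma_Jy_J$, and give $W_0$ the row $e+u_J$ twice. Set $V=[\mathcal M(W^*Q),0]\ge0$.

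The gradient at $W^*$ vanishes on the support of $W^*$. It is positive elsewhere, because column $0$ of $W^*$ and row $0$ of $Q$ are positive. So $W^*$ is the nondegenerate solution, and $\Delta(W_0)=\delta^2$.

For each computed matrix, consider half the difference of the two rows belonging to $J$. We claim that, after $k$ multiplications, it has the form

$$\gamma_J\sigma_J\big(g_0(\sigma_J)e+g_1(\sigma_J)u_J+g_2(\sigma_J)(u-u_J)\big),$$

where the polynomials $g_i$ have degree at most $k$ and do not depend on $J$. For $W_0$ and $VH^T$, the half-differences are $0$ and $\gamma_J\sigma_Je$. Linear combinations preserve the form, and $\mathcal M$ deletes the last term. A multiplication introduces only the factors $u_Ju^T=t_J$ and $(u-u_J)u^T=1-t_J$, which are affine in $\sigma_J$. This proves the claim.

Entry $0$ of the half-difference of $\widehat W-W^*$ is thus $-\gamma_Jp(\sigma_J)$, where $p(\sigma)=1-\sigma g_0(\sigma)$. The parallelogram identity and (10) give

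$$\Delta(\widehat W)\ge\sum_J\sigma_J\gamma_J^2p(\sigma_J)^2\ge\delta^2E_{N+1}(S)^2.\qquad\square$$

On this instance, a sweep of hierarchical alternating least squares [23] costs at most four multiplications, since columns $1,\dots,r-1$ are mutually uncoupled. A step of the ADMM solver in [24] costs one, for any penalty parameter. Theorem 6 applies to both, with arbitrary shared relaxation or extrapolation, for as long as their projections agree with $\mathcal M$.

### 4.3. The Role of the Safeguard

Finally, we show that the level set condition cannot be deleted from Lemma 3 with the stated range of $\delta$. We use geometrically decreasing steps, a device familiar from subgradient methods [25].

**Theorem 7.** *Let $\kappa\ge2$, $B\ge1$ and $0<\varepsilon<1/4$, with $\nu(\kappa,4\varepsilon)>1$. Let $N$ be the largest integer smaller than $\nu(\kappa,4\varepsilon)$. There are an instance of rank $\lfloor2\log_2N\rfloor+3$ with $I\preceq Q\preceq\kappa I$ and a starting point for which:*

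(i) *no $B$-safeguarded run of length $N$ achieves $\Delta(\widehat W)\le\varepsilon\Delta(W_0)$;*

(ii) *projected gradient with prescribed shared steps $\alpha\le1$ and no line search achieves it in $O(\log\kappa\cdot\log(B\kappa/\varepsilon))$ steps.*

**Proof.** Take the instance of Theorem 5 and the starting point of Lemma 3 with $\delta=1/(4B^2\kappa^2)$. This gives (i).

Here each $z_j$ can be chosen as a normalized restriction of $G$, so $z_j\ge0$. By (4), a projected gradient step preserves the family $X(\xi)$ with all $\xi_j\ge-1$, and acts by

$$\xi_j\mapsto\max\{(1-\alpha\sigma_j)\xi_j,\,-1\}.$$

For $0<\alpha\le1$, this map preserves $[-1,\kappa]$.

Use the steps $2^{-i}$ for $i=0,\dots,\lceil\log_2\kappa\rceil$, in this order, repeating each $R$ times. At stage $i=\lceil\log_2\sigma_j\rceil$, every step reduces $|\xi_j|$ by at least half. Later steps do not increase it. Thus the final point has $|\xi_j|\le\kappa2^{-R}$, and

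$$\frac{\Delta(\widehat W)}{\Delta(W_0)}\le\frac{(N+1)\kappa^34^{-R}}{\delta^2}=16(N+1)B^4\kappa^74^{-R}.$$

Since $N=O(\sqrt\kappa\log(1/\varepsilon))$, some $R=O(\log(B\kappa/\varepsilon))$ gives (ii). □

## 5. Conclusions

For safeguarded shared-step algorithms started on the optimal face near a nondegenerate solution, nonnegativity raises the worst-case termination count of the NMF subproblem from $r$ to exactly $r2^{r-1}$. A logarithmic rank already forces the Chebyshev rate. No choice of the relaxation factor or the degree of nonmonotonicity in NMPBB avoids these bounds. On the instances of Lemma 3, a single step with a separate step size for each row reaches the solution.

The results concern one subproblem and use warm starts. We have not proved a corresponding bound for the start $W_0=0$ or for the outer alternating iteration. It also remains to determine the polynomial factor in $r$ that separates the two sides of (2).
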